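\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,enumitem}
\usepackage[table]{xcolor}
\usepackage[hidelinks]{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ld}{\mathrm{mcLdim}}
\newcommand{\SOA}{\mathrm{SOA}}
\newcommand{\miss}{\mathrm{miss}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Tight Regret for Quantum Online Multiclass Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mohan and Tewari \cite{MT} introduced online learning with quantum examples and determined its expected regret in all their settings but one. For agnostic learning over $T$ rounds of a class with $k$ labels and multiclass Littlestone dimension $d$, they proved the bounds $\Omega(\sqrt{dT})$ and $O(\sqrt{dT\log(Tk)})$, and asked for the tight bound when $k$ is unbounded. We improve both bounds and show that the worst-case expected regret is
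\[
\Theta\big(\min\{T,\ \sqrt{dT}+d\log k\}\big)
\]
for all $d\ge3$, $k\ge2$ and $T\ge1$. The upper bound holds for every $d$ and is attained by a learner that measures its examples. The lower bound holds against all quantum learners, with an adversary that sees only their past hypotheses. It implies that a class of Littlestone dimension at most three can fail to be quantum online learnable in the agnostic setting.
\end{abstract}

\section{Introduction}

Quantum examples, introduced by Bshouty and Jackson \cite{BJ}, encode a distribution over labeled instances in the amplitudes of a state. Arunachalam and de Wolf \cite{AdW} proved that they save at most a constant factor in the sample complexity of batch binary classification. Mohan and Tewari \cite{MT} carried this program to multiclass and online learning. In their online model, an adaptive adversary chooses a new distribution in each round, and the learner receives one quantum example of it. For binary classes, and for multiclass classes in the realizable setting, they reached two conclusions:
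\begin{enumerate}[noitemsep]
\item Measuring each example and learning classically is optimal up to a constant factor.
\item The Littlestone dimension determines the optimal rate, as it does in the canonical online model, where the adversary presents a single labeled instance per round.
\end{enumerate}
In the multiclass agnostic setting their bounds differ by a factor $\sqrt{\log(Tk)}$, and their upper bound is vacuous for infinitely many labels. They asked for the tight bound and suggested that removing the dependence on $k$ might require a learner that does more than measure \cite[Section 5.4]{MT}. The gap is also recorded in Chatterjee's survey \cite[Section 4.2]{Cha}. In the canonical model the answer is now known to be $\Theta(\sqrt{dT})$ for every label space \cite{HMRST,AB}.

In this paper we determine the worst-case regret in the quantum model. The first conclusion above survives in the worst case, and the second fails. The number of labels contributes an additive term $d\log k$, and no quantum learner avoids it.

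\subsection{Our Contributions}

Our main result is Theorem \ref{thm:main}, and Table \ref{tab} compares it with earlier bounds. Our contributions are:
\begin{itemize}[noitemsep]
\item an upper bound of $O(\sqrt{dT})+4d\ln k$ for every class, in the quantum model and in the classical adversary-provides-a-distribution model of \cite{MT} (Theorem \ref{thm:upper}),
\item a worst-case lower bound of $\Omega(\min\{T,d\log k\})$ for $d\ge3$, which shows that the upper bound is tight in all three parameters in both models (Theorems \ref{thm:lower} and \ref{thm:main}), and
\item a single class with countably many labels and dimension at most three on which every quantum learner has linear regret (Corollary \ref{cor:infinite}).
\end{itemize}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
Model & $k<\infty$ & $k=\infty$\\ \hline
Canonical \cite{DSBS,AB} & $\Theta(\sqrt{dT})$ & $\Theta(\sqrt{dT})$\\ \hline
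Distribution-based, quantum \cite{MT} & $\Omega(\sqrt{dT})$, $O(\sqrt{dT\log(Tk)})$ & $\Omega(\sqrt{dT})$\\ \hline
\rowcolor{gray!12}
Distribution-based, quantum (this paper) & $\Theta(\min\{T,\sqrt{dT}+d\log k\})$ & $\Theta(T)$\\ \hline
\end{tabular}
\caption{Worst-case expected regret for agnostic online multiclass learning, for $3\le d\le T$.}
\label{tab}
\end{table}

\paragraph{Notes on Table \ref{tab}.}
\begin{itemize}[noitemsep]
\item The lower bound $\Omega(\sqrt{dT})$ holds for every class. A lower bound involving $k$ can hold only in the worst case over classes, since one may always add unused labels.
\item Hanneke et al.\ \cite{HMRST} bound the sequential graph dimension by $O(d\log k)$. Inserting this in the argument of \cite{MT} gives $O(\sqrt{dT\log k})$, where the dependence on $k$ is still multiplicative.
\item Our new lower bound does not cover $d\in\{1,2\}$.
\end{itemize}

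\subsection{Related Works}

\paragraph{Batch Learning.}
The DS dimension characterizes classical multiclass learnability \cite{BCDMY}. The sample complexity is known up to constants in the realizable case \cite{Pab} and up to logarithms in the agnostic case \cite{CEH,Pab}. That the DS dimension also characterizes realizable learning from quantum examples is reported in \cite[Section 10.30.63]{Sen}. Our online rate resembles the agnostic batch rate of Cohen et al.\ \cite{CEH}: in both, the cost of a large label space is confined to a term that does not grow like a square root.

\paragraph{Online Learning.}
The optimal binary regret is due to Alon et al.\ \cite{ABDMNY}. Hanneke et al.\ \cite{HMRST} removed $k$ from the canonical multiclass bound using experts that need to match a hypothesis only where it is correct. Ashkezari and Ben-David \cite{AB} chained these experts to obtain $O(\sqrt{dT})$. Our upper bound builds on both papers. In particular, Lemma \ref{lem:approx} is a form of the one-sided fractional cover of \cite{AB}, and the distance identity behind \eqref{eq:dist} is used there too.

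These results concern losses on the observed examples. The model of \cite{MT}, an adaptive variant of that of Dawid and Tewari \cite{DT}, charges losses under the unobserved distributions. Passing between the two by uniform convergence brings back the factor $\sqrt{\log k}$. We avoid this by involving the hypothesis itself only in the last link of the chain, where an offset symmetrization in the style of \cite{RS} applies. Our learner uses defensive forecasting \cite{Lev,VTS}.

\paragraph{Tracing and Privacy.}
Our adversary infers from the learner's hypotheses which examples it holds, and then makes those examples useless. This plan comes from traitor tracing and revocation \cite{CFN,NNL} and from lower bounds for adaptive data analysis \cite{HU,SU}. Tracing by a hybrid argument is also standard \cite{BSW}. The difficulty here is to carry out the plan inside a class of constant Littlestone dimension with only $2^{O(T)}$ labels. A separation of a related kind, between online and private learnability, is the subject of \cite{RG}.

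\subsection{Organization}

Section \ref{sec:prelim} fixes the models and collects known facts. Section \ref{sec:classical} proves the upper bound in the classical distribution-based model. Section \ref{sec:quantum} proves the quantum lower bound and derives the tight rate. Section \ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The instance space $\cX$ and the label space $\cY$ are countable, and $\cH\subseteq\cY^\cX$ is nonempty. For $f:\cX\to\cY$, an example $z=(x,y)$, and a distribution $D$ on $\cX\times\cY$, we define the \emph{gains}
\[
g(f,z)=\ind[f(x)=y],\qquad g(f,D)=\E_{z\sim D}\,g(f,z).
\]
The loss used in \cite{MT} is $1-g(f,D)$. Constants in asymptotic notation are universal.

\subsection{Online Learning Frameworks}

We use the agnostic protocols of \cite[Sections 4.3 and 5.1]{MT}. In round $t\in[T]$:
\begin{enumerate}[noitemsep]
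\item The learner outputs a hypothesis $h_t:\cX\to\cY$, which need not lie in $\cH$.
\item The adversary chooses a distribution $D_t$ on $\cX\times\cY$, knowing $h_1,\dots,h_{t-1}$ and its own earlier choices.
\item In the \emph{quantum} model the learner receives $\ket{\psi_t}=\sum_{x,y}\sqrt{D_t(x,y)}\ket{x,y}$. In the \emph{classical} model a draw $z_t=(x_t,y_t)\sim D_t$ is shown to both players.
\end{enumerate}
Both players may randomize. A quantum learner may keep a quantum memory and perform arbitrary joint measurements. The regret is measured against the best hypothesis in hindsight:
\[
\cR_P=\sup_{h\in\cH}\sum_{t=1}^T g(h,D_t)-\sum_{t=1}^T g(h_t,D_t).
\]
We write $\cR^Q_T(\cH)$ and $\cR^C_T(\cH)$ for $\inf_{\text{learner}}\sup_{\text{adversary}}\E[\cR_P]$ in the quantum and classical models. The class is \emph{quantum online learnable} if $\cR^Q_T(\cH)=o(T)$. Measuring $\ket{\psi_t}$ in the standard basis gives a draw from $D_t$, so
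\begin{equation}\label{eq:QC}
\cR^Q_T(\cH)\le\cR^C_T(\cH)\le T.
\end{equation}

\subsection{Littlestone Dimension Basics}

\begin{definition}[Multiclass Littlestone dimension \cite{Lit,DSBS}]
Consider a complete binary tree with an instance at each internal node and two distinct labels on the two edges leaving it. A class shatters the tree if the labeled instances along each root-to-leaf path are consistent with some member of the class. The largest depth of a tree shattered by $\cH$ is $\Ld(\cH)$, and $\Ld(\emptyset)=-1$.
\end{definition}

For $V\subseteq\cH$ let $V_{x,y}=\{h\in V:h(x)=y\}$. The Standard Optimal Algorithm predicts a label $\SOA_V(x)$ maximizing $\Ld(V_{x,y})$, with ties broken by a fixed rule. We use the following known facts.

\begin{lemma}[Known facts]\label{lem:known}
Let $d=\Ld(\cH)$.
\begin{enumerate}[noitemsep,label=(\alph*)]
\item If a deterministic online learner makes at most $b$ mistakes on every sequence labeled by a member of $\cH$, then $d\le b$ \cite{Lit,DSBS}.
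\item If $d<\infty$, $\emptyset\ne V\subseteq\cH$ and $y\ne\SOA_V(x)$, then $\Ld(V_{x,y})<\Ld(V)$ \cite{Lit,DSBS}.
\item Let $|\cY|=k$ and $1\le d\le n$. There is a family of at most $(enk/d)^d$ rules, each mapping finite sequences of instances to labels, with the following property. For all $x_1,\dots,x_n$ and $h\in\cH$, some rule maps $(x_1,\dots,x_t)$ to $h(x_t)$ for every $t\le n$ \cite[proof of Theorem 25]{DSBS}.
\item If $1\le d\le T$, then $\cR^Q_T(\cH)=\Omega(\sqrt{dT})$ \cite[Theorems 5.4 and 5.6]{MT}.
\end{enumerate}
\end{lemma}

\subsection{Probability Theory Basics}

For $u\ge-1/2$ we have $e^{u-u^2}\le1+u$. Hence a random variable $\delta\in[-1,1]$ satisfies
\begin{equation}\label{eq:exp}
\E\exp\big(\eta(\delta-\E\delta)-\eta^2\delta^2\big)\le1\qquad(0<\eta\le1/2).
\end{equation}
If $P$ and $Q$ are distributions on a finite set and $Q\le e^KP$ pointwise, then Jensen's inequality gives, for every function $X$,
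\begin{equation}\label{eq:change}
\E_QX\le K+\ln\E_Pe^X.
\end{equation}

\section{Classical Online Learning}\label{sec:classical}

\begin{theorem}[Upper bound on the expected regret when the adversary provides a distribution]\label{thm:upper}
Let $|\cY|=k<\infty$ and $1\le d=\Ld(\cH)\le T$. There is a classical learner such that, against every adversary,
\[
\E[\cR_P]\le O(\sqrt{dT})+4d\ln k .
\]
\end{theorem}

The proof approximates each $h\in\cH$ by a chain of experts that miss fewer and fewer of its correct predictions. The experts are built from observed examples, so their complexity does not depend on $k$. We introduce the experts, two further lemmas and the learner before giving the proof.

\subsection{Experts}

For $I\subseteq[T]$, expert $I$ predicts in round $t$ with the function
\[
f^I_t=\SOA_V,\qquad V=\{h\in\cH: h(x_r)=y_r\text{ for all }r\in I\text{ with }r<t\}.
\]
Let $m=\lceil\log_2(2T/d)\rceil\ge1$, so that $2T/d\le2^m<4T/d$. Let $P$ be the law of a set $I$ that contains each $t\in[T]$ independently with probability $2^{-m}$.

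\begin{lemma}[One-sided approximation, after \cite{AB}]\label{lem:approx}
Fix $z_1,\dots,z_T$ and $h\in\cH$. Let $\miss(I)$ count the rounds with $h(x_t)=y_t\ne f^I_t(x_t)$. For each $j\in\{0,\dots,m\}$ there is a distribution $Q_j\le e^{(j+1)d}P$ with $\E_{Q_j}\miss(I)\le2^{m-j}d$.
\end{lemma}

\begin{proof}
Build $I$ round by round. Whenever $h(x_t)=y_t\ne f^I_t(x_t)$, add $t$ to $I$ with probability $2^{j-m}$. Add no other rounds, and let $Q_j$ be the law of the result. Each addition keeps $h$ in the version space $V$ and lowers its dimension, by Lemma \ref{lem:known}(b). Thus $|I|\le d$, and $2^{j-m}\E\,\miss(I)=\E|I|\le d$. For $|I|\le d$ we have $Q_j(I)\le2^{(j-m)|I|}$ and
\[
P(I)\ge2^{-m|I|}(1-2^{-m})^T\ge2^{-m|I|}e^{-d}.
\]
The ratio is at most $2^{jd}e^d\le e^{(j+1)d}$.
\end{proof}

The next lemma compares a hypothesis with an expert under the distributions $D_t$. It is the only place where $k$ enters the bound. For $h\in\cH$ and $I\subseteq[T]$, put $u_t(z)=g(h,z)-g(f^I_t,z)$ and
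\[
U(h,I)=\sum_{t=1}^T\Big(\E_{z\sim D_t}u_t(z)-u_t(z_t)-\tfrac12|u_t(z_t)|\Big).
\]

\begin{lemma}[The last link]\label{lem:last}
For every learner, adversary and fixed $I\subseteq[T]$,
\[
\E\exp\Big(\tfrac14\sup_{h\in\cH}U(h,I)\Big)\le(2eTk/d)^d .
\]
\end{lemma}

\begin{proof}
Generate round $t$ by drawing $z^0_t,z^1_t$ independently from $D_t$, then drawing a fair bit $\sigma_t$, and setting $z_t=z^{\sigma_t}_t$. Neither player sees $z'_t=z^{1-\sigma_t}_t$, so given the entire play it has law $D_t$. By Jensen's inequality, it suffices to prove the bound with $u_t(z'_t)$ in place of $\E_{z\sim D_t}u_t(z)$.

Apply Lemma \ref{lem:known}(c) to the $2T$ instances $x^0_1,x^1_1,\dots,x^0_T,x^1_T$. For a fixed rule, let $a^b_t\in\{-1,0,1\}$ be the value of $u_t(z^b_t)$ when the rule's label is substituted for $h(x^b_t)$. The exponential of the supremum is at most the sum, over all rules, of
\[
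\prod_{t=1}^T\exp\Big(\tfrac14\big(a_t^{1-\sigma_t}-a_t^{\sigma_t}-\tfrac12|a_t^{\sigma_t}|\big)\Big).
\]
Both $a^0_t$ and $a^1_t$ are determined before $\sigma_t$ is drawn. If they are equal, the $t$-th factor is at most $1$. If they form the set $\{0,1\}$, $\{0,-1\}$ or $\{1,-1\}$, its mean over $\sigma_t$ is, respectively,
\[
e^{-1/16}\cosh\tfrac5{16},\qquad e^{-1/16}\cosh\tfrac3{16},\qquad e^{-1/8}\cosh\tfrac12 .
\]
Each is at most $1$, since $\cosh u\le e^{u^2/2}$. So each product has expectation at most $1$, and there are at most $(2eTk/d)^d$ rules.
\end{proof}

\subsection{The Learner}

The learner forecasts a label distribution at each instance and predicts a nearly most likely label. The forecasts are chosen to pass a finite family of tests, using the following standard lemma.

\begin{lemma}[Defensive forecasting \cite{Lev,VTS}]\label{lem:fixed}
Let $\Phi(q,y)$ be continuous in the distribution $q$ on the finite set $\cY$, and suppose $\E_{y\sim q}\Phi(q,y)\le0$ for all $q$. Then some $q$ satisfies $\Phi(q,y)\le0$ for all $y$.
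\end{lemma}

\begin{proof}
Let $\phi_q(y)=\max\{\Phi(q,y),0\}$. By Brouwer's theorem, the map $q\mapsto(q+\phi_q)/(1+\|\phi_q\|_1)$ has a fixed point, at which $\phi_q=\|\phi_q\|_1\,q$. If $\phi_q\ne0$, then $\Phi(q,\cdot)$ is positive on the support of $q$, a contradiction.
\end{proof}

For a distribution $q$ on $\cY$, let $p_q$ be the distribution with $p_q(y)$ proportional to the positive part of $q(y)-\max_{y'}q(y')+1/T$. It is continuous in $q$, and
\begin{equation}\label{eq:best}
\textstyle\sum_yp_q(y)q(y)\ge\max_yq(y)-1/T.
\end{equation}
A \emph{test} $\tau$ has an initial weight $w^\tau_1$, a rate $\eta_\tau\le1/2$, and payoffs $\delta^\tau_t(x,y;q)\in[-1,1]$. We use the following tests.
\begin{itemize}[noitemsep]
\item The \emph{self-test} has weight $1/2$, rate $1/(2\sqrt T)$ and payoff $-p_q(y)$.
\item For $j\in\{0,\dots,m\}$ and $I,I'\subseteq[T]$, test $(j,I,I')$ has weight $2^{-j-2}P(I)P(I')$ and rate $\eta_j=2^{(j-m)/2}/32$. Its payoff does not depend on $q$ and is
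\[
\delta^{j,I,I'}_t(z)=g(f^I_t,z)-\ind[j\ge1]\,g(f^{I'}_t,z).
\]
\end{itemize}
The initial weights sum to at most $1$, and $\sum_j\eta_j\le1/8$. Define
\[
\beta^\tau_t(x,y;q)=\exp\Big(\eta_\tau\big(\delta^\tau_t(x,y;q)-\E_{y'\sim q}\delta^\tau_t(x,y';q)\big)-\eta_\tau^2\,\delta^\tau_t(x,y;q)^2\Big).
\]
In round $t$ the learner proceeds as follows.
\begin{enumerate}[noitemsep]
\item For each $x$, choose $q_{t,x}$ such that $\sum_\tau w^\tau_t\beta^\tau_t(x,y;q_{t,x})\le\sum_\tau w^\tau_t$ for all $y$. This is possible by \eqref{eq:exp} and Lemma \ref{lem:fixed}.
\item Using fresh randomness, draw $h_t(x)\sim p_{q_{t,x}}$ for each $x$, and output $h_t$.
\item On seeing $z_t$, put $q_t=q_{t,x_t}$ and $w^\tau_{t+1}=w^\tau_t\beta^\tau_t(x_t,y_t;q_t)$.
\end{enumerate}
On every play we therefore have
\begin{equation}\label{eq:wealth}
\textstyle\sum_\tau w^\tau_{T+1}\le1.
\end{equation}

\subsection{Regret Analysis}

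\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $F=\sum_t\max_yq_t(y)$. We compare both the learner and the best hypothesis with $F$.

\medskip\noindent\emph{Step 1: the learner's gain.}
Applying \eqref{eq:wealth} to the self-test gives
\[
\sum_t\big(\E_{y\sim q_t}p_{q_t}(y)-p_{q_t}(y_t)\big)\le\tfrac12\sqrt T+2\sqrt T\ln2\le2\sqrt T .
\]
Given the past, $h_t$ is independent of $(D_t,z_t)$, so $\E\,p_{q_t}(y_t)=\E\,g(h_t,D_t)$. With \eqref{eq:best} we obtain
\begin{equation}\label{eq:F}
\E F\le\E\sum_tg(h_t,D_t)+3\sqrt T .
\end{equation}

\noindent\emph{Step 2: distances along the chain.}
Fix a play and $h\in\cH$. Take $Q_0,\dots,Q_m$ from Lemma \ref{lem:approx}, and set $Q_{-1}=P$. Write $G=\sum_tg(h,z_t)$ and $\bar G=\sum_tg(h,D_t)$. For $j\ge0$, write
\[
G_j=\E_{I\sim Q_j}\sum_tg(f^I_t,z_t),\quad
\bar G_j=\E_{I\sim Q_j}\sum_tg(f^I_t,D_t),\quad
F_j=\E_{I\sim Q_j}\sum_tq_t(f^I_t(x_t)),
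\]
and let all three be $0$ for $j=-1$. Let $\Delta=\max\{G,G_0,\dots,G_m\}-G\ge0$. Since
\[
\sum_t|g(h,z_t)-g(f^I_t,z_t)|=\sum_tg(f^I_t,z_t)-G+2\,\miss(I),
\]
we have, for $0\le j\le m$,
\begin{equation}\label{eq:dist}
\E_{I\sim Q_j}\sum_t|g(h,z_t)-g(f^I_t,z_t)|\le\Delta+2^{m-j+1}d .
\end{equation}
Let $V_j$ be the mean of $\sum_t\delta^{j,I,I'}_t(z_t)^2$ over $(I,I')\sim Q_j\otimes Q_{j-1}$. These payoffs lie in $\{-1,0,1\}$, so \eqref{eq:dist} and the triangle inequality give $V_j\le2\Delta+6\cdot2^{m-j}d$ for $j\ge1$. The same bound holds for $j=0$ because $V_0\le T$. Using $\sum_j\eta_j\le1/8$ and $2^{m/2}d\le2\sqrt{dT}$, we get
\begin{equation}\label{eq:Gamma}
\Gamma:=\sum_{j=0}^m\Big(\eta_jV_j+\frac{3(j+1)d}{\eta_j}\Big)
\le\frac\Delta4+97\cdot2^{m/2}d\sum_{j\ge0}(j+1)2^{-j/2}
\le\frac\Delta4+K_0\sqrt{dT}
\end{equation}
for a universal constant $K_0$.

\medskip\noindent\emph{Step 3: observed gains.}
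We have $Q_j\otimes Q_{j-1}\le e^{(2j+1)d}P\otimes P$. Keep only the level-$j$ tests in \eqref{eq:wealth} and apply \eqref{eq:change}. This gives
\[
\eta_j\big((G_j-G_{j-1})-(F_j-F_{j-1})\big)-\eta_j^2V_j\le(2j+1)d+(j+2)\ln2\le3(j+1)d .
\]
Dividing by $\eta_j$ and telescoping, we find $G_j\le F_j+\Gamma\le F+\Gamma$ for every $j$. Also $G\le G_m+d$ by Lemma \ref{lem:approx}. Hence
\begin{equation}\label{eq:one}
G+\Delta\le F+\Gamma+d .
\end{equation}

\noindent\emph{Step 4: gains under the distributions.}
The following random variables do not depend on $h$:
\begin{align*}
Z_j&=\E_{(I,I')\sim P\otimes P}\exp\sum_t\Big(\eta_j\big(\E_{z\sim D_t}\delta^{j,I,I'}_t(z)-\delta^{j,I,I'}_t(z_t)\big)-\eta_j^2\,\delta^{j,I,I'}_t(z_t)^2\Big),\\
Z_*&=\E_{I\sim P}\exp\Big(\tfrac14\sup_{h'\in\cH}U(h',I)\Big).
\end{align*}
Applying \eqref{eq:exp} to $-\delta^{j,I,I'}_t(z_t)$, conditionally on the past and on $D_t$, shows that $\E Z_j\le1$. Lemma \ref{lem:last} gives $\E Z_*\le(2eTk/d)^d$. By \eqref{eq:change} and telescoping, as in Step 3,
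\begin{equation}\label{eq:two}
\bar G_m-G_m\le\Gamma+\sum_{j=0}^m\frac{\ln Z_j}{\eta_j}.
\end{equation}
By \eqref{eq:change} again, $\E_{I\sim Q_m}U(h,I)\le4(m+1)d+4\ln Z_*$. With \eqref{eq:dist} for $j=m$, this yields
\begin{equation}\label{eq:three}
(\bar G-\bar G_m)-(G-G_m)\le\frac\Delta2+d+4(m+1)d+4\ln Z_* .
\end{equation}

Add \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:three}, and use \eqref{eq:Gamma}. The terms in $\Delta$ cancel, leaving
\[
\bar G\le F+2K_0\sqrt{dT}+(4m+6)d+4\ln Z_*+\sum_{j=0}^m\frac{\ln Z_j}{\eta_j}.
\]
The right side does not depend on $h$. Take the supremum over $h$ and then the expectation. By \eqref{eq:F} and the concavity of the logarithm,
\[
\E[\cR_P]\le3\sqrt T+2K_0\sqrt{dT}+(4m+6)d+4d\ln(2eT/d)+4d\ln k .
\]
Since $d\ln(2eT/d)=O(\sqrt{dT})$ and $m=O(\ln(2eT/d))$, the theorem follows.
\end{proof}

\section{Quantum Online Learning}\label{sec:quantum}

\subsection{Lower Bounds}

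\begin{theorem}[Lower bound on the expected regret for quantum online multiclass classification]\label{thm:lower}
For every $n\ge1$ there is a class $\cH_n$ on a finite domain, with $16^n+2$ labels and $\Ld(\cH_n)\le3$, together with a randomized adversary against which every quantum learner has $\E[\cR_P]\ge n/150$ over $n$ rounds.
\end{theorem}

Each hypothesis in our class has a \emph{color}, and the adversary secretly selects one hypothesis of each color. Each color is scheduled to appear in a secret set of rounds. In each round, the learner obtains information about the colors that appear only with a small probability $\alpha$. A hypothesis that predicts well reveals a color that the learner knows. The schedules are distributed so that the last round of that color is likely to be one in which the learner obtained information. The adversary then revokes that round by discarding all colors scheduled in it. Only $O(\alpha n)$ rounds are revoked on average, and the color scheduled in exactly the other rounds performs well.

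\subsubsection{The Class}

Let $N=16^n$, and call the elements of $[N]$ colors. Let $\F$ be a finite field whose size $M$ is sufficiently large in terms of $n$. The labels are the \emph{bits} $0,1\in\F$ and the symbols $\star_c$ for $c\in[N]$. There are two kinds of instances:
\begin{itemize}[noitemsep]
\item \emph{blank} instances $\circ_1,\dots,\circ_M$;
\item \emph{coded} instances $(a,C,W)$, where $a\in\F$, $C\subseteq[N]$, and $W\in\F^{C\times[N]}$ satisfies $W_{cc'}=W_{c'c}$ for all $c,c'\in C$.
\end{itemize}
Write $W_c$ for row $c$ of $W$, and $\ind_C\in\F^N$ for the indicator vector of $C$. The class $\cH_n$ contains a hypothesis $h_{c,s}$ for each color $c$ and each affine map $s:\F\to\F^N$. It equals $0$ on blank instances, and
\[
h_{c,s}(a,C,W)=\begin{cases}
y&\text{if }c\in C\text{ and }W_c=s(a)+y\ind_C\text{ for a bit }y,\\
\star_c&\text{otherwise.}
\end{cases}
\]
The bit $y$ is unique, because $\ind_C\ne0$ when $c\in C$.

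\begin{lemma}[Dimension of the class]\label{lem:dim}
$\Ld(\cH_n)\le3$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:known}(a), it suffices to give a deterministic learner that makes at most three mistakes on realizable sequences. Let $\Lambda$ be the set of first coordinates of the coded instances seen so far whose label was a bit. Call $a$ \emph{settled} if $a\in\Lambda$ or $|\Lambda|\ge2$.

Let $h_{c,s}$ and $h_{c',s'}$ be consistent with the examples so far. Whenever they output bits $y$ and $y'$ at an instance $(a,C,W)$, we have
\begin{equation}\label{eq:sym}
s(a)_{c'}+y=W_{cc'}=W_{c'c}=s'(a)_c+y'.
\end{equation}
For $a\in\Lambda$ it follows that $s(a)_{c'}=s'(a)_c$. If $c=c'$, the definition of the class also gives $s(a)=s'(a)$. Since $s$ and $s'$ are affine, both statements hold for every settled $a$. Thus, at an instance with settled $a$, the consistent hypotheses output at most one bit between them, by \eqref{eq:sym}, and those of the same color output the same label.

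The learner predicts $0$ on blank instances. At a coded instance, if $a$ is settled and some consistent hypothesis outputs a bit, it predicts that bit. Otherwise it predicts $\star_c$ if such a label has been seen, and $0$ if not. Every mistake either reveals the target's color for the first time or enlarges $\Lambda$ while $|\Lambda|<2$. So there are at most three mistakes.
\end{proof}

\subsubsection{Tracing}

A \emph{cell} is an unordered pair $\kappa=\{c,c'\}$ of colors, called its ends. We allow $c=c'$. Let $v^0,v^1$ be independent uniform symmetric matrices in $\F^{N\times N}$, and put $v(a)=v^0+av^1$. The pairs $v_\kappa=(v^0_\kappa,v^1_\kappa)$ are independent and uniform in $\F^2$. Let $h^{(c)}=h_{c,s}$, where $s(a)$ is row $c$ of $v(a)$.

Given $v$, a set $C$ of colors and a set $E$ of cells, define a distribution $\mu_{C,E}$ on examples as follows.
\begin{enumerate}[noitemsep]
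\item Draw $a\in\F$ and a bit $y$ uniformly and independently.
\item In $v(a)$, replace the value of each cell in $E$ by a fresh uniform element of $\F$, keeping the matrix symmetric.
\item Add $y$ to all entries in $C\times C$, and let $W$ consist of the rows indexed by $C$.
\item Output $((a,C,W),y)$.
\end{enumerate}
Write $\mu_C=\mu_{C,\emptyset}$. This distribution depends on $v$ only through the rows in $C$, and
\begin{equation}\label{eq:perfect}
g(h^{(c)},\mu_C)=1\qquad\text{for all }c\in C.
\end{equation}

\begin{definition}[Using a cell]
Let $\theta=1/(10N^2)$. Given $v$, a function $f$ \emph{uses} the cell $\kappa$ if $|g(f,\mu_{C,E})-g(f,\mu_{C,E\cup\{\kappa\}})|>\theta$ for some $C$ and $E$.
\end{definition}

\begin{lemma}[Tracing]\label{lem:trace}
\leavevmode
\begin{enumerate}[noitemsep,label=(\alph*)]
\item If $f$ uses no cell with both ends in $C$, then $g(f,\mu_C)\le3/5$.
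\item Fix $f$, a cell $\kappa$, and $v_{\kappa'}$ for all $\kappa'\ne\kappa$. Over a uniform $v_\kappa$, the probability that $f$ uses $\kappa$ is at most $2^{N+N^2}/(M\theta^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Starting from $E=\emptyset$, add the cells with both ends in $C$ one at a time. There are at most $N^2$ steps, and each changes the gain by at most $\theta$. At the end the instance is independent of $y$, so the gain is at most $1/2$.

(b) Fix $C$ and $E$ with $\kappa\notin E$. We can write
\[
g(f,\mu_{C,E})=\frac1M\sum_{a\in\F}\gamma_a(v^0_\kappa+av^1_\kappa)
\]
for fixed functions $\gamma_a:\F\to[0,1]$. The values $v^0_\kappa+av^1_\kappa$ are uniform and pairwise independent. So this average has mean $g(f,\mu_{C,E\cup\{\kappa\}})$ and variance at most $1/M$. Chebyshev's inequality and a union bound over $C$ and $E$ finish the proof.
\end{proof}

Schedules are drawn from the distribution $\pi$ on nonempty subsets of $[n]$ with $\pi(S)$ proportional to $4^{-\max S}$.

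\begin{lemma}[Schedules]\label{lem:schedule}
\leavevmode
\begin{enumerate}[noitemsep,label=(\alph*)]
\item With probability at least $0.999$, every nonempty subset of $[n]$ occurs among $N$ independent draws from $\pi$.
\item If $\emptyset\ne S'\subseteq O\subseteq[n]$ and $S\sim\pi$, then $\Pr[\max S\in S'\mid S\cap O=S']\ge2/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The normalizing constant is $\sum_{r=1}^n2^{r-1}4^{-r}<1/2$, so $\pi(S)\ge2\cdot4^{-n}$. Some set is missed with probability at most $2^n\exp(-2\cdot4^n)\le2e^{-8}<0.001$.

(b) Let $r=\max S'$ and $\ell=|[r-1]\setminus O|$. Among the sets with $S\cap O=S'$, exactly $2^\ell$ have maximum $r$, and at most $2^{\ell+i-1}$ have maximum $r+i$. The odds against $\max S=r$ are therefore at most $\sum_{i\ge1}2^{i-1}4^{-i}=1/2$.
\end{proof}

\subsubsection{The Adversary}

Let $\alpha=1/30$. The adversary draws $v$ and, independently, schedules $S_1,\dots,S_N$ i.i.d.\ from $\pi$. It keeps a set $B_t\subseteq[n]$ of \emph{revoked} rounds, starting from $B_1=\emptyset$. A color $c$ is \emph{live} in round $t$ if $S_c\cap B_t=\emptyset$. In round $t$ the adversary does the following.
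\begin{enumerate}[noitemsep]
\item Let $C_t$ be the set of live colors $c$ with $t\in S_c$. Draw $j_t\in[M]$ uniformly. Play the distribution $D_t$ that gives $(\circ_{j_t},0)$ with probability $1-\alpha$ and a draw from $\mu_{C_t}$ with probability $\alpha$.
\item After the round, examine $h_t$. If it uses no cell with two live ends, set $B_{t+1}=B_t$. Otherwise select the first such cell in a fixed order, \emph{accuse} a uniformly random end $c$ of it, and set $B_{t+1}=B_t\cup\{\max S_c\}$.
\end{enumerate}
Thus $D_t$ depends on the learner only through $h_1,\dots,h_{t-1}$. An accused color is never live again. Each accusation revokes a new round, so the number of accusations is $A=|B_{n+1}|$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Every member of $\cH_n$ is correct on the blank examples. Hence $\cR_P\ge\alpha R$, where
\[
R=\max_{c\in[N]}\sum_{t=1}^ng(h^{(c)},\mu_{C_t})-\sum_{t=1}^ng(h_t,\mu_{C_t})\in[-n,n].
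\]
It suffices to show that $\E R\ge n/5$.

\medskip\noindent\emph{Step 1: removing the coherence.}
Let $\ket{\phi_t}$ be the quantum example of $\mu_{C_t}$, so that
\[
\ket{\psi_t}=\sqrt{1-\alpha}\ket{\circ_{j_t},0}+\sqrt\alpha\ket{\phi_t}.
\]
The index $j_t$ is independent of the past. It enters neither the formula for $R$ nor the adversary's later decisions, except through the state sent to the learner. In computing $\E R$ we may therefore average that state over $j_t$. The result is
\[
(1-\alpha)\omega+\alpha\ket{\phi_t}\!\bra{\phi_t}+\sqrt{\alpha(1-\alpha)}\big(\ket{\chi}\!\bra{\phi_t}+\ket{\phi_t}\!\bra{\chi}\big),
\]
where $\omega=\frac1M\sum_j\ket{\circ_j,0}\!\bra{\circ_j,0}$ and $\ket\chi=\frac1M\sum_j\ket{\circ_j,0}$. Since $\ket\chi$ has norm $M^{-1/2}$, dropping the last term changes the state by at most $M^{-1/2}$ in trace distance.

This leads to the \emph{mixed game}. Independent bits $\xi_t$ equal $1$ with probability $\alpha$. The learner receives $\ket{\phi_t}$ if $\xi_t=1$ and the fixed state $\omega$ otherwise. The adversary does not see $\xi_t$. Replace the rounds of the original game by mixed rounds one at a time. Trace distance does not increase under quantum operations, so the laws of $R$ in the two games are within $nM^{-1/2}$ in total variation. For $M\ge(200n)^2$, the expectations differ by at most $0.01n$.

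From now on we work in the mixed game and show that $\E R\ge0.25n$. Let $J_t=\{r<t:\xi_r=1\}$. Call a color $c$ \emph{known} in round $t$ if $S_c\cap J_t\ne\emptyset$.

\medskip\noindent\emph{Step 2: every used cell has a known end.}
Let $\mathsf{Bad}$ be the event that some $h_t$ uses a cell with no end known in round $t$. The revocations may leak information about $v$, and we account for this by a union bound.

Fix a sequence $\mathbf b=(b_1,\dots,b_n)$ of subsets of $[n]$. Consider the game in which the adversary uses $b_t$ in place of $B_t$, whatever the learner does. Along any transcript of the mixed game with $(B_1,\dots,B_n)=\mathbf b$, the learner receives the same states as in this game. Therefore the probability of $\mathsf{Bad}\cap\{(B_1,\dots,B_n)=\mathbf b\}$ in the mixed game is at most the probability of $\mathsf{Bad}$ in the game with $\mathbf b$ fixed.

In the latter game, condition on the schedules and on $\xi$. Fix $t$ and a cell $\kappa$ with no end known in round $t$. For $r\in J_t$, all colors in $C_r$ are known, so $\ket{\phi_r}$ does not depend on $v_\kappa$. Given the other cells, $h_t$ is thus independent of $v_\kappa$, and Lemma \ref{lem:trace}(b) applies. Summing over $\mathbf b$, $t$ and $\kappa$ gives
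\[
\Pr[\mathsf{Bad}]\le2^{n^2}\cdot nN^2\cdot\frac{2^{N+N^2}}{M\theta^2}\le0.001
\]
when $M$ is large enough in terms of $n$.

\medskip\noindent\emph{Step 3: there are few accusations.}
Let the record $\cG_t$ consist of
\begin{itemize}[noitemsep]
\item $v$, the bits $\xi_1,\dots,\xi_{t-1}$, and the hypotheses $h_1,\dots,h_t$;
\item the accusations made before round $t$ and the schedules of the accused colors, which determine $B_1,\dots,B_t$;
\item the sets $S_c\cap O_t$ for all colors $c$, where $O_t=J_t\cup B_t$.
\end{itemize}
Fix a value of $\cG_t$ and a color $c$ that is live in round $t$. Suppose we replace $S_c$ by another nonempty set having the same intersection with $O_t$. The live sets up to round $t$ do not change, since $B_r\subseteq B_t$ for $r\le t$. The sets $C_r$ with $r\in J_t$ do not change, so neither do the states sent to the learner. The earlier revocations do not change, since $c$ has not been accused. Thus the probability of the record, given all the schedules, is the same. By Bayes' rule, the law of $S_c$ given $\cG_t$ is $\pi$ conditioned on the recorded value of $S_c\cap O_t$.

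Call round $t$ \emph{justified} if the adversary selects a cell in that round and the cell has a known end. This event is determined by $\cG_t$. In a justified round, a known color $c$ is accused with probability at least $1/2$. As $c$ is both live and known, $S_c\cap O_t$ is a nonempty subset of $J_t\setminus B_t$. By Lemma \ref{lem:schedule}(b), it contains $\max S_c$ with conditional probability at least $2/3$.

Each justified round therefore revokes a new element of $J_{n+1}$ with conditional probability at least $1/3$. So the expected number of justified rounds is at most $3\,\E|J_{n+1}|=3\alpha n=0.1n$. Outside $\mathsf{Bad}$, every accusation occurs in a justified round. Hence
\[
\E A\le0.101n .
\]

\noindent\emph{Step 4: comparing the gains.}
In a round without an accusation, Lemma \ref{lem:trace}(a) gives $g(h_t,\mu_{C_t})\le3/5$. Thus
\[
\sum_tg(h_t,\mu_{C_t})\le0.6n+0.4A .
\]
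Suppose every nonempty set occurs as a schedule. If $A<n$, some color $c$ has $S_c=[n]\setminus B_{n+1}$. It is live throughout and belongs to $C_t$ for every $t\notin B_{n+1}$. By \eqref{eq:perfect}, the maximum in $R$ is at least $n-A$. This is also true, trivially, if $A=n$. Lemma \ref{lem:schedule}(a) now gives
\[
\E R\ge0.4n-1.4\,\E A-0.001n\ge0.25n .\qedhere
\]
\end{proof}

\subsection{Matching Bounds}

\begin{theorem}[Tight expected regret for quantum online multiclass agnostic learning]\label{thm:main}
For all integers $d\ge3$, $k\ge2$ and $T\ge1$,
\[
\sup_\cH\cR^Q_T(\cH)=\Theta\big(\min\{T,\ \sqrt{dT}+d\log k\}\big),
\]
where the supremum is over all classes with at most $k$ labels and $\Ld(\cH)\le d$. The same holds for $\cR^C_T$. The upper bounds hold for every $d$.
\end{theorem}

\begin{proof}
The upper bounds follow from \eqref{eq:QC} and Theorem \ref{thm:upper}. (A class of dimension $0$ has one member, and for dimension above $T$ the bound $T$ suffices.) By \eqref{eq:QC}, it remains to prove the lower bound for $\cR^Q_T$.

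Lemma \ref{lem:known}(d), applied to a binary class of dimension $\min\{d,T\}$, gives $\Omega(\min\{T,\sqrt{dT}\})$. So it is enough to prove a lower bound of $\Omega(\min\{T,d\log k\})$. For $k<18$, this is implied by the previous one.

For $k\ge18$, let $n=\lfloor\log_{16}(k-2)\rfloor\ge1$. Write
\[
\min\{T,\lfloor d/3\rfloor n\}=n_1+\dots+n_b,\qquad b\le\lfloor d/3\rfloor,\quad1\le n_i\le n.
\]
Place $\cH_{n_1},\dots,\cH_{n_b}$ on disjoint domains, with labels from one set of size $16^n+2\le k$. Let $\cH$ consist of all functions whose restriction to the $i$-th domain lies in $\cH_{n_i}$ for every $i$. Running the learner of Lemma \ref{lem:dim} on each domain shows that $\Ld(\cH)\le3b\le d$.

The adversary plays independent copies of the strategies of Theorem \ref{thm:lower} in consecutive blocks. It fills any remaining rounds with a blank instance labeled $0$. The best hypothesis can be chosen separately on each domain, so the regret is at least the sum of the regrets of the blocks. In block $i$, the learner together with a simulation of the earlier blocks is a quantum learner for $\cH_{n_i}$. The expected regret is therefore at least $\sum_in_i/150=\Omega(\min\{T,d\log k\})$.
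\end{proof}

\begin{corollary}[Unbounded label spaces]\label{cor:infinite}
There is a class $\cH_\infty$ with countable instance and label spaces such that $\Ld(\cH_\infty)\le3$ and $\cR^Q_T(\cH_\infty)\ge T/150$ for every $T$.
\end{corollary}

\begin{proof}
Give the classes $\cH_1,\cH_2,\dots$ disjoint domains and disjoint sets of colors, with the two bit labels in common. Extend each $h_{c,s}$ to the other domains by $0$ on blank instances and $\star_c$ on coded instances. Let $\cH_\infty$ be the union of the extended classes.

The proof of Lemma \ref{lem:dim} applies to $\cH_\infty$ when first coordinates from different domains are treated as distinct. Indeed, once $\Lambda\ne\emptyset$, all consistent hypotheses come from a single $\cH_n$, and they output only their color at coded instances of other domains. For horizon $T$, use the adversary for $\cH_T$.
\end{proof}

\subsection{Takeaways}

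For every class with $k$ labels and dimension $d\ge1$, Theorem \ref{thm:upper} and Lemma \ref{lem:known}(d) give $\cR^Q_T(\cH)=\Theta(\sqrt{dT})$ once $T\ge d\log_2^2k$. For $d\ge3$ this threshold is of the right order. The worst-case regret grows linearly until $T$ is about $d\log k$, and then stays of order $d\log k$ until $T$ is about $d\log^2k$.

The lower bound needs both the agnostic setting and an adaptive adversary. In the realizable setting, $\cH_\infty$ has expected loss $O(1)$ \cite{MT}. If $D_1,\dots,D_T$ are fixed in advance, a nearly best hypothesis can be fixed in advance too. Measuring and running the learner of \cite{AB} then gives expected regret $O(\sqrt{dT})$ for every label space.

\section{Conclusion}\label{sec:conclusion}

We determined the worst-case expected regret of quantum online multiclass agnostic learning for all $d\ge3$, $k$ and $T$. In this range the question of \cite{MT} has the following answer: the labels cost an additive $d\log k$, and with unboundedly many labels the regret can be linear. Three questions remain.
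\begin{itemize}[noitemsep]
\item Which combinatorial parameter characterizes agnostic quantum online learnability for infinite label spaces? By Corollary \ref{cor:infinite}, it is not the Littlestone dimension.
\item The quantum and classical models have the same worst-case rate. Is there an individual class that is learnable in the quantum model but not in the classical one?
\item What is the worst-case regret for $d\in\{1,2\}$ when $T$ is smaller than $\log^2k$?
\end{itemize}

\begin{thebibliography}{99}
\small

\bibitem{ABDMNY} N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. STOC, 2021.

\bibitem{AdW} S. Arunachalam and R. de Wolf. Optimal quantum sample complexity of learning algorithms. \emph{JMLR} 19, 2018.

\bibitem{AB} S. Ashkezari and S. Ben-David. Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339, 2026.

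\bibitem{BSW} D. Boneh, A. Sahai and B. Waters. Fully collusion resistant traitor tracing with short ciphertexts and private keys. EUROCRYPT, 2006.

\bibitem{BCDMY} N. Brukhim, D. Carmon, I. Dinur, S. Moran and A. Yehudayoff. A characterization of multiclass learnability. FOCS, 2022.

\bibitem{BJ} N. Bshouty and J. Jackson. Learning DNF over the uniform distribution using a quantum example oracle. COLT, 1995.

\bibitem{Cha} S. Chatterjee. The quantum learning menagerie (a survey on quantum learning for classical concepts). arXiv:2602.01054, 2026.

\bibitem{CFN} B. Chor, A. Fiat and M. Naor. Tracing traitors. CRYPTO, 1994.

\bibitem{CEH} A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran and Q. Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659, 2025.

\bibitem{DSBS} A. Daniely, S. Sabato, S. Ben-David and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. \emph{JMLR} 16, 2015.

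\bibitem{DT} A. P. Dawid and A. Tewari. On learnability under general stochastic processes. \emph{Harvard Data Science Review}, 2022. arXiv:2005.07605.

\bibitem{HMRST} S. Hanneke, S. Moran, V. Raman, U. Subedi and A. Tewari. Multiclass online learning and uniform convergence. COLT, 2023.

\bibitem{HU} M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS, 2014.

\bibitem{Lev} L. Levin. Uniform tests of randomness. \emph{Soviet Mathematics Doklady} 17, 1976.

\bibitem{Lit} N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning} 2, 1988.

\bibitem{MT} P. Mohan and A. Tewari. Quantum learning theory beyond batch binary classification. \emph{Quantum} 9:1813, 2025. arXiv:2302.07409.

\bibitem{NNL} D. Naor, M. Naor and J. Lotspiech. Revocation and tracing schemes for stateless receivers. CRYPTO, 2001.

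\bibitem{Pab} C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

\bibitem{RS} A. Rakhlin and K. Sridharan. Online non-parametric regression. COLT, 2014.

\bibitem{Sen} S. Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, 2026.

\bibitem{RG} Separating online and private learnability using random graphs. arXiv:2612.36889, 2026.

\bibitem{SU} T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.

\bibitem{VTS} V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. AISTATS, 2005.

\end{thebibliography}

\end{document}
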